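# Optimal Triangle Counting in Graph Streams with Temporal Locality

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical algorithms for counting triangles in a graph stream keep the latest edges in a *waiting room*, because the edges of a triangle tend to arrive close together. We determine, up to logarithmic factors, how much memory this temporal locality can save. Our algorithm replaces the waiting room by a cascade of rooms, which keeps an edge with probability roughly inversely proportional to its age. For every distribution of the time intervals spanned by triangles, it is optimal up to polylogarithmic factors among all one-pass algorithms, without knowing the distribution. On some streams it stores $O(\log m)$ of the $m$ edges, while existing waiting room algorithms need $\Omega(\sqrt m)$.

We also give a tight space bound that extends the optimal arbitrary-order bound of Jayaram and Kallaugher to every degree of locality, and a tight bound for algorithms with degree predictions. For example, consider graphs of constant degeneracy with $\Theta(m)$ triangles, each closed within $w$ steps of its second edge. One pass needs $\tilde\Theta(\sqrt w)$ space with degree predictions. Without them it needs $\Omega(m)$ space, even for $w=1$.

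## 1 Introduction

The number of triangles is a basic statistic of a network. When the network arrives as a stream of edges that is too long to store, this number must be estimated from a small summary.

For streams in arbitrary order, the memory required is known. Consider a graph with $m$ edges and $T$ triangles, of which at most $\Delta_E$ share an edge and at most $\Delta_V$ share a node. Jayaram and Kallaugher [14] estimate $T$ in one pass with space

$$\tilde O\Big(\frac mT\big(\Delta_E+\sqrt{\Delta_V}\big)\Big),\tag{1}$$

matching the lower bounds of [5, 15].

Real streams have more structure. Shin [18] observed that the edges of a triangle tend to arrive close together, and his algorithm WRS exploits this with a waiting room. The algorithm Tonic of Boldrin and Vandin [4] adds a predictor of heavy edges, for which the smaller of the two endpoint degrees works very well. Their experiments show that the two devices are useful together, but their analysis compares Tonic only with WRS. We ask: *how much can any algorithm gain from temporal locality, with and without degree predictions, and does a waiting room achieve that gain?*

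*Contributions.* We introduce Cascade, an unbiased algorithm with a deterministic memory bound, and prove matching lower bounds. Suppose that the last edge of every triangle arrives at most $w$ steps after its second edge and at most $W$ steps after its first.

- We determine the one-pass space complexity in terms of $m,T,w,W,\Delta_E,\Delta_V$ (Theorem 3). For $T\le m$ and $\Delta_E\le W$ it is
$$\tilde\Theta\Big(1+\frac{W\Delta_E}{T}+\min\Big\{\sqrt{\frac{wW}{T}},\ \frac{\sqrt{mW\Delta_V}}{T}\Big\}\Big).$$
This is (1) when $w=W=m$, and it can be polynomially smaller otherwise.
- Real streams mix short and long intervals. We show that Cascade is near-optimal for every such mixture, with no tuning (Theorem 2). WRS and Tonic are not (Proposition 1).
- We determine the space complexity when all degrees are given (Theorem 4). In graphs of degeneracy $\kappa$, one pass attains the multi-pass bound $\tilde O(m\kappa/T)$ of Bera and Seshadhri [3] exactly when $w=\tilde O(\kappa^2\max\{1,m/T\})$.

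## 2 Related Works

Fixed-memory triangle counting by reservoir sampling is due to De Stefani et al. [12]. Shin [18] defined the two intervals that we use and introduced the waiting room. Wu et al. [19] adapt reservoir sampling to the time intervals of triangles. Ahmed et al. [1] analyze in-stream estimators with martingales, as we do. To our knowledge, no space lower bound or optimality result was known in terms of these intervals.

The two terms of (1) come from two hard instances: many triangles on one edge (Braverman et al. [5]) and many triangles on one node (Kallaugher and Price [15]). Our instances rearrange these gadgets in time, and our node sampling step is taken from [14, 15]. Replacing nodes by many copies to increase the triangle count is standard; see [8]. Recently, Sawettamalya and Yu [17] obtained the optimal dependence on the accuracy for bounds in terms of $m$, $T$ and the number of nodes, again for arbitrary order.

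Our lower bounds compare the stream, step by step, with one that carries random labels. This follows Kapralov et al. [16], and the accumulation of information over steps is similar to that of Diakonikolas et al. [13]. The new step is Lemma 4. It bounds what a closing edge reveals by the *product* of the memory spent on old edges and the memory spent on recent ones.

Chen et al. [9] initiated triangle counting with predictions, and obtained $\tilde O(m/\sqrt T+\sqrt m)$ space in arbitrary order with a heavy-edge oracle. Bera and Seshadhri [3] obtain $\tilde O(m\kappa/T)$ space in six passes, or in three passes with a degree oracle.

Our data structure combines known tools: exponential histograms [11] and the merging of uniform samples [7]. Samples that thin out with age are familiar from sliding windows [2, 6]. Our contribution is their analysis for triangles and the proof that they are optimal.

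## 3 Preliminaries

A stream $\Sigma$ lists the edges of a simple undirected graph, each once and without deletions. It has at most $m$ edges, on $n\le 2m$ nodes, and $T_\Sigma$ triangles. The *heaviness* $\Delta(e)$ is the number of triangles containing $e$. The notation $\tilde O$ and $\tilde\Theta$ hides factors polylogarithmic in $m$.

In lower bounds, an *$s$-bit algorithm* makes one pass and keeps $s\ge1$ bits between consecutive edges. It has free access to its random bits and to its position in the stream, and its computation is unrestricted. To *distinguish* two cases means to answer correctly with probability at least $2/3$.

### 3.1 Temporal Locality

Let the edges $e_1,e_2,e_3$ of a triangle arrive at times $t_1<t_2<t_3$. As in [18], its *closing interval* is $t_3-t_2$ and its *total interval* is $t_3-t_1$. We call $e_1,e_2$ its *early edges*, their common node its *center*, and $e_3$ its *closing edge*.

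### 3.2 Predictor

A predictor is a fixed function $O_H$ on edges, whose values we clip to $[1,n]$. As in [4, 9], its storage is not charged to the algorithm. Having no predictor means $O_H\equiv1$. The *min-degree predictor* [4] is $O_H(\{u,v\})=\min\{\deg u,\deg v\}$, which is at least $\Delta(\{u,v\})$.

A graph has *degeneracy* at most $\kappa$ if each of its subgraphs has a node of degree at most $\kappa$. By Chiba and Nishizeki [10], such a graph satisfies

$$\sum_{\{u,v\}\in E}\min\{\deg u,\deg v\}\le 2m\kappa.\tag{2}$$

### 3.3 Merging Reservoirs

Suppose we hold independent uniform $r$-subsets of two disjoint sets of size $N$. Draw $J$ with $\mathbb P[J=i]=\binom Ni\binom N{r-i}/\binom{2N}r$. Keep $J$ uniformly chosen elements of the first sample and $r-J$ of the second. The result is a uniform $r$-subset of the union [7].

## 4 Cascade: Counting Triangles with Many Waiting Rooms

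Cascade takes a room size $r\ge2$, a predictor $O_H$, and a node sampling rate $p$, whose default value is $1$. The *class* of an edge $e$ is $\lfloor\log_2O_H(e)\rfloor$.

The edges of each class are cut, in order of arrival, into *blocks*. The newest block is *open*: it has fewer than $r$ edges, all stored. A *closed* block of level $j\ge0$ has $2^jr$ edges, and its *room* stores a uniform $r$-subset of them. The rooms are independent, and the block boundaries do not depend on their contents. Hence the probability that no edge of a set $F$ has been discarded by a merge is

$$\pi(F)=\prod_{\text{closed blocks }B}\frac{(r)_{|F\cap B|}}{(|B|)_{|F\cap B|}},\qquad (x)_i=x(x-1)\cdots(x-i+1).\tag{3}$$

```
Algorithm 1: Cascade(Σ, r, O_H, p)
1  mark each node with probability p, using a pairwise independent hash
2  T̂ ← 0
3  for each edge e = {u,v} of Σ:
4      for each marked node x such that {x,u} and {x,v} are stored:
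5          T̂ ← T̂ + 1 / (p · π({ {x,u}, {x,v} }))
6      if u or v is marked:                        (e is "admitted")
7          add e to the open block of its class
8          if that block has r edges: close it at level 0, open a new one
9          while some level of that class has three blocks:
10             merge its two oldest blocks into one block of the next level
11 return T̂
```

Between arrivals, each class stores at most $r(3+2\log_2m)$ edges. Cascade therefore always stores $O(r\log m)$ edges without a predictor, and $O(r\log^2m)$ edges with one.

### 4.1 Analysis

We first bound the variance of Cascade, then show that it is optimal in two senses, and finally compare it with WRS and Tonic. All proofs are in Appendix A.

#### 4.1.1 Unbiasedness and Variance

Let $\tau$ be a triangle with early edges $e_1(\tau),e_2(\tau)$. The *age* $a_i(\tau)$ is the number of admitted edges of the class of $e_i(\tau)$ that arrive after $e_i(\tau)$ and before the closing edge.

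For a set $\mathcal A$ of triangles, let $X_{\mathcal A}$ be the sum of the terms $1/\pi(\cdot)$ that its triangles produce in line 5. Let $h_{\mathcal A}(e)\le\Delta(e)$ be the number of triangles of $\mathcal A$ in which $e$ is early.

**Theorem 1.** *Fix the marked nodes and a set $\mathcal A$ of triangles with marked centers. Then $\mathbb E[X_{\mathcal A}]=|\mathcal A|$ and*

$$\operatorname{Var}[X_{\mathcal A}]\le\sum_{\tau\in\mathcal A}\left(\frac{a_1(\tau)a_2(\tau)}{(r-1)^2}+\frac{2}{r-1}\sum_{i=1}^2h_{\mathcal A}(e_i(\tau))\,a_i(\tau)\right).$$

Since $\mathcal A$ is arbitrary, for $p=1$ this covers global and local counts at every time. If all closing intervals are at most $w$ and all total intervals are at most $W$, then for $p=1$ and every predictor,

$$\operatorname{Var}[\hat T]\le T_\Sigma\left(\frac{wW}{(r-1)^2}+\frac{4W\Delta_E}{r-1}\right).\tag{4}$$

#### 4.1.2 Optimality for Every Distribution of Intervals

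Let $\Sigma$ have $m$ edges. We say that $\Sigma'$ is *at least as local as* $\Sigma$ if:

- it has at most $12(m+T_\Sigma)$ edges;
- its largest heaviness is at most that of $\Sigma$;
- its triangles can be mapped injectively to triangles of $\Sigma$ whose closing and total intervals are at least as long.

Let $\operatorname{OPT}(\Sigma,s)$ be the infimum of all $x$ such that some $s$-bit algorithm has additive error at most $x$, with probability at least $2/3$, on every such $\Sigma'$. This algorithm has no predictor, but it may be designed for the intervals of $\Sigma$, and it need not be a sampling algorithm.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $\Sigma$, $s$ and predictor, Cascade with $p=1$ and $r=Cs+1$ satisfies*

$$\mathbb E\,|\hat T-T_\Sigma|=O(\log^2m)\cdot\big(\operatorname{OPT}(\Sigma,s)+1\big).$$

Thus knowing the interval distribution in advance is worth only polylogarithmic factors in memory and error.

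#### 4.1.3 Space Complexity

Fix positive integers with

$$w\le W\le m,\qquad \Delta_E\le\Delta_V\le\min\{m,T\},\qquad T\le m\min\{w,\Delta_E\}.$$

Consider the streams with at most $m$ edges, closing intervals at most $w$, total intervals at most $W$, at most $\Delta_E$ triangles per edge, and at most $\Delta_V$ triangles per node. The last inequality is necessary for such a stream to have $T$ triangles, since an edge closes at most $\min\{w,\Delta_E\}$ of them. Define

$$\lambda(x)=\min\Big\{x,\frac{mx}T,\frac{m\Delta_V}T\Big\},\qquad \Phi=\frac WT\min\{\Delta_E,\lambda(W)\}+\sqrt{\frac{W\lambda(w)}T}.$$

**Theorem 3.**

1. *Let $\varepsilon\in(0,1)$. With no predictor, a suitable $p$, and $r=O(\varepsilon^{-3}(1+\Phi))$, Cascade has error at most $\varepsilon\max\{T,T_\Sigma\}$ with probability at least $2/3$ on each of these streams.*
2. *If the five bounds defining these streams are relaxed by an absolute constant factor, then distinguishing $T_\Sigma=0$ from $T_\Sigma\ge T$ requires $\Omega(\Phi)$ bits.*

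Constant factors in the parameters change $\Phi$ by a constant factor, so the complexity at constant accuracy is $\tilde\Theta(1+\Phi)$. The value $\Phi$ never exceeds the expression in (1). For $T\le m=W$ it equals

$$\frac{m\Delta_E}T+\min\Big\{\sqrt{\frac{mw}T},\frac{m\sqrt{\Delta_V}}T\Big\}.$$

In this range, the savings from locality and from node sampling do not multiply. Short closing intervals reduce the second term exactly when $w<m\Delta_V/T$.

#### 4.1.4 Comparison with WRS and Tonic

A single waiting room gains nothing from a triangle whose closing interval exceeds the size of the room. This can be very costly.

**Proposition 1.** *There are arbitrarily long streams on which Cascade stores $O(\log m)$ edges and has relative error at most $0.1$ with probability at least $2/3$. For the same guarantee, WRS needs a budget of $\Omega(\sqrt m)$ edges. So does Tonic, with the exact heaviness or the min-degree predictor.*

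On these streams (1) is also of order $\sqrt m$.

### 4.2 The Value of the Min-Degree Predictor

Fix positive integers with $w\le m$, $\kappa\le\min\{\sqrt m,T\}$ and $T\le m\min\{w,\kappa\}$. Consider the streams with at most $m$ edges, degeneracy at most $\kappa$, and closing intervals at most $w$. Define

$$\Psi=\frac{m\kappa}T+\sqrt w\,\min\Big\{\sqrt{\frac mT},\frac mT\Big\}.$$

**Theorem 4.**

1. *Let $\varepsilon\in(0,1)$. With the min-degree predictor, a suitable $p$, and $r=O(\varepsilon^{-3}\Psi)$, Cascade has error at most $\varepsilon\max\{T,T_\Sigma\}$ with probability at least $2/3$ on each of these streams.*
2. *If the three bounds defining these streams are relaxed by an absolute constant factor, then distinguishing $T_\Sigma=0$ from $T_\Sigma\ge T$ requires $\Omega(\Psi)$ bits, even with free access to all exact degrees.*

Boldrin and Vandin suggest exploring other predictors computed from degrees. By part 2, none improves on the minimum by more than polylogarithmic factors in the worst case over these streams.

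For constant degeneracy and $T=\Theta(m)$, the complexity is as follows. The first row comes from Lemma 3 with $h=W=T$.

| | arbitrary order | closing intervals at most $w$ |
|---|---|---|
| no predictor | $\tilde\Theta(m)$ | $\tilde\Theta(m)$ |
| degrees given | $\tilde\Theta(\sqrt m)$ | $\tilde\Theta(\sqrt w)$ |

The two components of Tonic thus address different obstacles. Degrees deal with many triangles on one edge, and short closing intervals deal with many triangles on one node.

## 5 Conclusion

We determined the value of temporal locality for one-pass triangle counting, with and without degree predictions, and showed that a cascade of waiting rooms achieves it. The bounds are tight up to polylogarithmic factors, and we did not optimize the dependence on $\varepsilon$ in Theorems 3 and 4. We have not evaluated Cascade experimentally. Streams with deletions remain open.

## Appendix A: Proofs

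### A.1 Unbiasedness and Variance

*Proof of Theorem 1.* Let $\mathcal E_t(F)$ be the event that no edge of $F$ is discarded before time $t$. Edges that have not yet arrived count as not discarded. Its probability $\pi_t(F)$ is given by (3). A triangle $\tau$ with early edges $F$ and closing time $t$ contributes $X_\tau=\mathbf 1[\mathcal E_t(F)]/\pi_t(F)$, which has mean $1$.

*Single triangles.* Blocks of higher level are older, and a nonempty level never becomes empty. A block of size $N=2^jr$ is therefore followed by at least $r(1+2+\dots+2^{j-1})=N-r$ admitted edges of its class. If it contains $e_i=e_i(\tau)$ at time $t$, then

$$\frac Nr\le\frac{N-1}{r-1}\le1+\frac{a_i}{r-1}.$$

Hence $1/\pi_t(\{e_i\})\le1+a_i/(r-1)$. Whether or not the two early edges share a block, we also get

$$\operatorname{Var}[X_\tau]=\frac1{\pi_t(F)}-1\le\frac{a_1a_2}{(r-1)^2}+\frac{a_1+a_2}{r-1}.$$

*Pairs.* Let $\tau'\neq\tau$ have early edges $F'$ and closing time $t'\ge t$. Given any history in which $F'$ has survived, its probability of surviving the next merge depends only on the block size and on how many of its edges lie in the two blocks. These numbers are deterministic. Thus the expectation of $X_{\tau'}$ given the history before time $t$ is $\mathbf 1[\mathcal E_t(F')]/\pi_t(F')$, and

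$$\mathbb E[X_\tau X_{\tau'}]=\frac{\pi_t(F\cup F')}{\pi_t(F)\pi_t(F')}\le\frac1{\pi_t(F\cap F')}.$$

The inequality holds block by block, because $(r-i)/(N-i)$ is nonincreasing in $i$.

The covariance is therefore at most $0$ if $F\cap F'=\emptyset$, and at most $a_i(\tau)/(r-1)$ if $F\cap F'=\{e_i(\tau)\}$. Charge each unordered pair to a member that closes first. The total charge to $\tau$ is at most $2\sum_i(h_{\mathcal A}(e_i)-1)a_i/(r-1)$. Adding the variances gives the bound. ∎

### A.2 Upper Bounds on Space

*Proof of Theorem 3, part 1.* Put $\bar T=\max\{T,T_\Sigma\}$. Let $d_x(\tau)$ count the edges incident to the center of $\tau$ among the $x$ edges that precede its closing edge. Then

$$\sum_\tau d_x(\tau)\le\min\{xT_\Sigma,\ 2mx,\ 2m\Delta_V\}\le2\bar T\lambda(x).\tag{5}$$

The bound $2mx$ holds because triangles with the same closing edge have distinct centers. The bound $2m\Delta_V$ holds because $d_x(\tau)$ is at most the degree of the center.

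Let $p$ be $\min\{1,450\,\varepsilon^{-2}\lambda(W)/W\}$, rounded up to a power of $1/2$. Then:

- $\lambda(W)\le pW$;
- $pw=O(\varepsilon^{-2}\lambda(w))$, since $\lambda(x)/x$ is nonincreasing;
- either $p=1$ or $p\ge450\,\varepsilon^{-2}\Delta_V/T$, since $\Delta_V\le m$ and $W\le m$.

*The marked nodes.* Let $\mathcal M$ be the set of triangles with marked centers. Its size has mean $pT_\Sigma$ and variance at most $p(1-p)\Delta_VT_\Sigma$. By Chebyshev's inequality, with probability at least $49/50$,

$$\big||\mathcal M|-pT_\Sigma\big|\le\varepsilon p\bar T/3.\tag{6}$$

Given that the center of $\tau$ is marked, an edge not incident to it is admitted with probability at most $2p$. The conditional means of $a_1(\tau)$ and $a_2(\tau)$ are thus at most $d_W(\tau)+2pW$ and $d_w(\tau)+2pw$. By (5) and Markov's inequality, each of the following holds with probability at least $49/50$:

$$\sum_{\mathcal M}(a_1+a_2)=O(p^2W\bar T),\qquad\sum_{\mathcal M}a_2=O\big(p\,\varepsilon^{-2}\lambda(w)\bar T\big),\qquad\sum_{\mathcal M}d_{2W}=O\big(p\lambda(W)\bar T\big).\tag{7}$$

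Fix marks for which (6) and (7) hold.

*Exceptional triangles.* Let $\mathcal A$ consist of the $\tau\in\mathcal M$ with $a_1+a_2\le KpW/\varepsilon$ and $d_{2W}\le K\lambda(W)/\varepsilon$. For a large absolute constant $K$, (7) gives $|\mathcal M\setminus\mathcal A|\le\varepsilon p\bar T/60$. The variable $X_{\mathcal M\setminus\mathcal A}$ is nonnegative, so its expected absolute error is at most twice its mean. That error exceeds $\varepsilon p\bar T/3$ with probability at most $1/10$.

*The remaining triangles.* We claim that $h_{\mathcal A}(e)\le K\lambda(W)/\varepsilon$. Among the triangles of $\mathcal A$ in which $e$ is early, let $\tau$ close last, and let $v\in e$ be its center. Each of these triangles has its own edge at $v$ other than $e$. That edge arrives at most $W$ steps before $e$, and before the closing edge of $\tau$. It is therefore counted in $d_{2W}(\tau)$, which proves the claim.

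Theorem 1 and (7) now give

$$\operatorname{Var}[X_{\mathcal A}]=O\left(\frac{p^2\bar T\,W\lambda(w)}{\varepsilon^3r^2}+\frac{p^2\bar T\,W\min\{\Delta_E,\lambda(W)\}}{\varepsilon r}\right).\tag{8}$$

If $r$ is a large constant times $\varepsilon^{-3}(1+\Phi)$, this is at most $(\varepsilon p\bar T/3)^2/10$. The error of $X_{\mathcal A}$ then exceeds $\varepsilon p\bar T/3$ with probability at most $1/10$.

Since $p\hat T=X_{\mathcal A}+X_{\mathcal M\setminus\mathcal A}$, the three error bounds give $|\hat T-T_\Sigma|\le\varepsilon\bar T$. The total failure probability is at most $4/50+2/10$. ∎

*Proof of Theorem 4, part 1.* The proof above did not use $\Delta_V\le T$, so we may run it with $W=\Delta_V=m$. Then $\sqrt{W\lambda(w)/T}$ is the second term of $\Psi$.

Let $\Lambda$ be the sum of $O_H$ over admitted edges. By (2) and Markov's inequality, $\Lambda=O(pm\kappa)$ with probability at least $49/50$. Predictions within a class differ by less than a factor $2$, so

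$$h_{\mathcal A}(e_i)\,a_i\le O_H(e_i)\,a_i\le2\Lambda.$$

By (6), $|\mathcal A|\le2p\bar T$. The second term of (8) can thus be replaced by $p^2\bar Tm\kappa/r$, and $r=O(\varepsilon^{-3}\Psi)$ suffices. The total failure probability is at most $3/10$. ∎

### A.3 A Scheme for Lower Bounds

Information is measured in nats, so an $s$-bit state has entropy at most $s$. We use the following standard fact.

**Lemma 1.** *If $x$ is a uniform vector of signs conditionally on $Z$, then for every random variable $S$,*
$$\mathbb E\sum_i\mathbb E[x_i\mid S,Z]^2\le2I(x;S\mid Z).$$

*Proof.* By Pinsker's inequality, the $i$-th term is at most $2I(x_i;S\mid Z)$. By independence of the coordinates, these quantities sum to at most $2I(x;S\mid Z)$. ∎

A *test family* is a random stream built from three mutually independent sources: independent uniform *data signs*, random *locations* $M_1,\dots,M_Q$, and independent *noise signs* $\eta_1,\dots,\eta_Q$ of mean $\mu$. The stream consists of batches whose order and sizes are fixed.

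- A *data batch* is determined by data signs that no earlier batch has used.
- The $j$-th *test* is a batch determined by $M_j$ and by the label $z_j=\eta_ju_j$. Here $u_j$ is a product, specified by $M_j$, of signs from earlier data batches.
- An optional final batch is determined by the locations.

We require that test $j$ creates $2\gamma$ triangles if $\eta_j=1$ and none otherwise, and that there are no other triangles.

Let $S_j$ be the state of an algorithm just before test $j$. Given $M_{<j}$, the location $M_j$ is independent of $S_j$ and all the signs jointly. The family has *bias at most $\beta$* against $s$ bits if, for every deterministic $s$-bit algorithm and every $\mu$,

$$\frac1Q\sum_{j=1}^Qb_j\le\beta,\qquad\text{where } b_j=\mathbb E_\mu\Big[\mathbb E_\mu[u_j\mid S_j,M_{\le j}]^2\Big].$$

**Lemma 2.** *Suppose that a test family has bias at most $\beta$ against $s$ bits.*

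1. *If $Q\beta\le1/200$, no $s$-bit algorithm distinguishes $0$ from $2\gamma Q$ triangles on its streams.*
2. *If $\beta\le1/16000$, every $s$-bit algorithm has, on some stream of the family, error at least $\frac\gamma{30}\min\{Q,\sqrt{Q/\beta}\}$ with probability greater than $1/3$.*

*Proof.* Fix the random bits of the algorithm. Let $K_j$ be the KL divergence of the law of $(S_j,M_{<j})$ under $\mu$ from its law under $\mu=0$. Then $K_1=0$.

Appending $M_j$ does not change the divergence, because its conditional law is the same in both cases. Given $(S_j,M_{\le j})$, the label $z_j$ is uniform under $\mu=0$. Under $\mu$ it has mean $\mu\,\mathbb E_\mu[u_j\mid S_j,M_{\le j}]$. A sign of mean $\theta$ has divergence at most $\theta^2$ from a uniform sign, so by the chain rule appending $z_j$ adds at most $\mu^2b_j$.

The state $S_{j+1}$ is a function of $(S_j,M_{\le j},z_j)$ and fresh data signs. By data processing, $K_{j+1}\le K_j+\mu^2b_j$. The same argument applies to the output after the last test, so the output has divergence at most $\mu^2Q\beta$.

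Let $\delta=\min\{1,(200Q\beta)^{-1/2}\}$. By Pinsker's inequality, the output laws under $\mu=\delta$ and $\mu=-\delta$ are each within total variation distance $1/20$ of the law under $\mu=0$. They are thus within $1/10$ of each other, and this remains true after averaging over the random bits. Part 1 is the case $\delta=1$.

For part 2, note that $T_\Sigma=\gamma(Q+\sum_j\eta_j)$. Either $\delta=1$, or $\delta^2Q\ge80$ and we apply Chebyshev's inequality. In both cases, for $\mu=\pm\delta$, we have $|\sum_j\eta_j-\mu Q|<\delta Q/2$ with probability at least $19/20$.

Suppose that the error is below $\gamma\delta Q/2$ with probability at least $2/3$ on every stream. Then the output exceeds $\gamma Q$ with probability at least $2/3-1/20$ under $\delta$, and at most $1/3+1/20$ under $-\delta$. The difference exceeds $1/10$, a contradiction. Finally, $\gamma\delta Q/2$ is at least the stated error. ∎

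### A.4 Books and Hubs

**Lemma 3 (books).** *Let $h,W,T$ be powers of two with $1\le h\le\min\{W,T\}$. There is a test family with $\gamma=h$, $Q=T/h$ and bias at most $s/W$, whose streams have:*

- *at most $12\max\{W,T\}$ edges, and degeneracy at most $2$;*
- *closing intervals $1$, and total intervals at most $12W$;*
- *at most $h$ triangles per edge and per node.*

*If $h^2\le W$, there is also a variant in which the degree of every node is fixed in advance. It has the same properties, except that it has at most $28\max\{W,T\}$ edges and degeneracy at most $\max\{2,h\}$.*

*Proof.* Let $d=1$, or $d=h$ for the variant. The stream has $\max\{1,T/W\}$ epochs on disjoint sets of nodes. Each epoch has a *base graph* with $4W$ edges, which is a disjoint union of copies of $K_{d,d}$.

The epoch starts with a data batch. For each base edge $uv$, with data sign $x_{uv}$, it contains the two edges $\{(u,\sigma),(v,\sigma x_{uv})\}$, $\sigma=\pm1$.

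Then come $q=\min\{W,T\}/h$ tests. The location of test $j$ is a uniform base edge $uv$ among those node-disjoint from all earlier locations, and $u_j=x_{uv}$. For each $\sigma$, the test adds $h$ new *page* nodes. Each is joined to $(u,\sigma)$ and $(v,\sigma z_j)$ by two consecutive edges.

These two nodes are adjacent exactly when $z_j=x_{uv}$, that is, when $\eta_j=1$. The data edges form a bipartite graph, so there are no other triangles. An epoch has $8W+4hq\le12W$ edges.

In the variant, the final batch attaches $h$ pendant edges to each $(u,\sigma)$ whose base node $u$ lies in no location. This adds a fixed number of edges, at most $16W$ per epoch. Every $(u,\sigma)$ then has degree $2h$, page nodes have degree $2$, and pendant nodes have degree $1$. Deleting page and pendant nodes leaves a $d$-regular graph, which gives the degeneracy bounds.

Earlier locations exclude at most $2dq\le2W$ base edges, so each location is uniform over at least $2W$ of them. Applying Lemma 1 to the data signs $x$ of the epoch gives $b_j\le\frac1{2W}\cdot2I(x;S_j\mid M_{<j})\le s/W$. ∎

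**Lemma 4 (hubs).** *Let $w,W,m,T\ge1$ be powers of two with $w\le W\le m$ and $T\le m\le Tw$. There is a test family with $\gamma=1$, $Q=T$ and bias at most $4s^2/(wW)$, whose streams have:*

- *$12m$ edges, degeneracy at most $2$, and all degrees fixed in advance;*
- *closing intervals at most $6w$, and total intervals at most $10W$;*
- *at most one triangle per edge, and at most $Tw/m$ per node.*

*Proof.* The stream has $m/W$ epochs, each with $W/w$ gadgets. All gadgets are node-disjoint.

Gadget $g$ has two hub nodes $o^{+1},o^{-1}$, together with $2w$ *old positions* and $2w$ *new positions*. Each position $i$ has two leaf nodes $(i,\pm1)$. With data signs $x^g$ and $y^g$, the *old edges* and *new edges* are, respectively,

$$\{o^\sigma,(i,\sigma x^g_i)\}\quad\text{and}\quad\{o^\sigma,(k,\sigma y^g_k)\},$$

for $\sigma=\pm1$, old positions $i$, and new positions $k$.

The gadget has $q=Tw/m\le w$ tests. The location of test $j$ is a uniform pair $(i,k)$ of an old and a new position, neither used before, and $u_j=x^g_iy^g_k$. Different gadgets choose their locations independently. The test inserts the two edges $\{(i,\sigma),(k,\sigma z_j)\}$. These close one triangle at each hub if $z_j=u_j$, and none otherwise.

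An epoch first lists the old edges of all its gadgets. Then, gadget by gadget, it lists the new edges followed by the tests.

The final batch joins $(i,1)$ to $(i,-1)$ for every unused position $i$, old or new. These leaves are attached to different hubs, so no triangle is created. All leaves now have degree $2$, all hubs have degree $4w$, and each gadget has $12w$ edges. The new edges and tests of a gadget occupy at most $6w$ consecutive steps, and an epoch occupies at most $10W$. This gives the listed properties.

*The bias.* Fix an epoch. Let $U$ be the state after its old edges, and let $M^-$ be the locations of earlier epochs. Put

$$I_g=I(x^g;U\mid x^{<g},M^-).$$

By the chain rule, $\sum_gI_g\le s$.

Let test $j$ belong to gadget $g$. Let $R$ be the set of old positions of $g$ already used, and put $Z=(M_{<j},x^{<g},x^g_R)$. The state $S_j$ is a function of $(U,Z)$, the signs $y^{\le g}$, and the noise signs of this epoch. The last two are jointly independent of $(U,Z,x^g)$. So, given $(U,Z)$, the vector $y^g$ is uniform and the pair $(y^g,S_j)$ is independent of $x^g$. Hence

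$$\mathbb E[x^g_iy^g_k\mid U,Z,S_j]=\mathbb E[x^g_i\mid U,Z]\cdot\mathbb E[y^g_k\mid U,Z,S_j].$$

The location $M_j$ is uniform over at least $w^2$ pairs. By Jensen's inequality, conditioning also on $(U,Z)$ can only increase $b_j$. Therefore

$$b_j\le\frac1{w^2}\,\mathbb E\Big[\sum_{i\notin R}\mathbb E[x^g_i\mid U,Z]^2\cdot\sum_k\mathbb E[y^g_k\mid U,Z,S_j]^2\Big].$$

For each fixed value of $(U,Z)$, the first sum is constant, and the second has expectation at most $2s$ by Lemma 1. By Lemma 1 and the chain rule, the first sum has expectation at most

$$2I\big((x^g_i)_{i\notin R};U\mid Z\big)\le2I(x^g;U\mid x^{<g},M_{<j})=2I_g.$$

The equality holds because the locations of the current epoch are independent of $(x,U,M^-)$.

Thus $b_j\le4sI_g/w^2$. Averaging over the $W/w$ gadgets of each epoch gives bias at most $4s^2/(wW)$. ∎

### A.5 Optimality for Every Distribution of Intervals

*Proof of Theorem 2.* Split the triangles into $O(\log^2m)$ groups, indexed by powers of two $w\le W$. A group $\mathcal A$ has closing intervals in $[w,2w)$ and total intervals in $[W,2W)$. It suffices to show that each $X_{\mathcal A}$ has expected absolute error $O(\operatorname{OPT}+1)$.

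If $2W\le r$, all ages are below $r$. The early edges then lie in open or level-$0$ blocks, and there is no error. If $|\mathcal A|\le1$, the expected error is at most $2$. So assume $W>Cs/2$ and $|\mathcal A|\ge2$.

Let $T$ be the largest power of two that is at most $|\mathcal A|/2$. Let $h$ be the largest power of two that is at most $\min\{\Delta_E,W/16,T\}$, where $\Delta_E$ is the largest heaviness in $\Sigma$. Triangles that share an early edge have distinct closing edges, so $h_{\mathcal A}(e)\le\min\{\Delta_E,2W,|\mathcal A|\}=O(h)$.

The expected error is at most $\min\{2|\mathcal A|,\sqrt{\operatorname{Var}X_{\mathcal A}}\}$. By Theorem 1 this is $O(E_1+E_2)$, where

$$E_1=\min\{T,\sqrt{TWh/s}\},\qquad E_2=\min\{T,\sqrt{TWw}/s\}.$$

The streams of Lemma 3 with parameters $(h,W/16,T)$ are at least as local as $\Sigma$: their at most $2T$ triangles can be mapped into $\mathcal A$. For large $C$ their bias is at most $1/16000$. Lemma 2 gives $E_1=O(\operatorname{OPT})$.

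For $E_2$ there are three cases.

- If $w\le Cs$, then $E_2=O(E_1)$.
- If $w>Cs$ and $Tw<W$, then $E_1=T\ge E_2$.
- Otherwise, Lemma 4 applies with parameters $(w/16,\ W/16,\ \max\{W/16,T\},\ T)$. Its streams are at least as local as $\Sigma$, and its bias is at most $1024/C^2$. Lemma 2 gives $E_2=O(\operatorname{OPT})$. ∎

### A.6 Lower Bounds on Space

The *$D$-fold blow-up* of a stream replaces each node by $D$ copies, and each edge by $D^2$ consecutive edges between the copies. It multiplies the number of triangles by $D^3$, the number per node by $D^2$, and the number per edge by $D$. It multiplies the degeneracy by at most $D$ and the intervals by at most $2D^2$. Degrees that are fixed in advance remain so.

For books, we also reorder each test so that every copy of a page node receives its $2D$ edges consecutively. The closing intervals are then below $2D$. The bias bounds involve only states between batches, so neither operation affects them.

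*Proof of Theorem 3, part 2.* Round all parameters up to powers of two, which preserves the assumptions. Put

$$D=\max\{1,T/m\},\qquad m'=m/D^2,\qquad W'=W/D^2,\qquad T'=T/D^3.$$

Then $D\le\min\{w,\Delta_E\}$ and $T'\le m'$, with $T'=m'$ if $D>1$. Also $D\lambda(x)\le x$ always, and $D\lambda(x)\le\Delta_V$ if $D>1$.

We treat the two terms of $\Phi$ separately. Since $s\ge1$, we may assume that the term in question is at least $1$.

*First term.* Let $h=\min\{\Delta_E,\lambda(W)\}$ and $h'=h/D$. We have $h'\ge1$: this is clear if $D=1$, and otherwise $h\ge T/W\ge D$. We have $h'\le W'$ because $Dh\le W$. We have $h'\le T'$ because $h\le T$ if $D=1$, and $W'\le T'$ otherwise.

Take the $D$-fold blow-up of Lemma 3 with parameters $(h',W',T')$. It has $O(m)$ edges, closing intervals below $2w$, and total intervals $O(W)$. It has at most $h\le\Delta_E$ triangles per edge and at most $Dh\le\Delta_V$ per node. By Lemma 2, distinguishing $0$ from $2T$ triangles requires

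$$s>\frac{W'h'}{200\,T'}=\frac{Wh}{200\,T}.$$

*Second term.* Let $w'=\lambda(w)/D$. As above, $1\le w'\le W'$. If $T'w'<W'$, then $D=1$ and the second term is below $W/T$, hence below the first term.

Otherwise, take the $D$-fold blow-up of Lemma 4 with parameters $(w',\ W',\ \min\{m',T'w'\},\ T')$. It has $O(m)$ edges, closing intervals $O(D\lambda(w))=O(w)$, total intervals $O(W)$, and at most $D\le\Delta_E$ triangles per edge.

The number of triangles per node is at most $D^2\max\{1,T'w'/m'\}$. This equals $\max\{1,T\lambda(w)/m\}$ if $D=1$, and $D\lambda(w)$ otherwise. In both cases it is at most $\Delta_V$. By Lemma 2, distinguishing $0$ from $2T$ triangles requires

$$s^2>\frac{w'W'}{800\,T'}=\frac{W\lambda(w)}{800\,T}.\qquad∎$$

*Proof of Theorem 4, part 2.* Round the parameters up to powers of two and multiply $m$ by $4$, which preserves the assumptions. Set $W=m$, $\Delta_E=\kappa$ and $\Delta_V=\min\{m,T\}$. Then $\lambda(w)=w/D$ and $\lambda(W)=m/D\ge\kappa$, so $\Phi=\Psi$.

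Repeat the previous proof with the fixed-degree variant of Lemma 3, which applies because $h'^2=\kappa^2/D^2\le W'$. Both blown-up families have degeneracy at most $2\kappa$. Within each family the degree of every node is fixed, so access to the degrees gives no information. ∎

### A.7 Comparison with WRS and Tonic

*Proof of Proposition 1.* For even $b$, take $T=b^2$ triangles that share one node and are otherwise disjoint, so that $m=3b^2$. List them in $b$ groups of $b$ triangles. Each group lists its first spokes, then its second spokes, then its outer edges, always in the same order of triangles.

Every closing interval is $b$, every total interval is $2b$, and $\Delta_E=1$. By (4) and Chebyshev's inequality, Cascade with $p=1$ and $r=101$ has relative error above $0.1$ with probability at most $0.02+8/b$. This is at most $1/3$ for $b\ge26$.

Now run WRS or Tonic with a budget of $k\le b/10$ edges. Both predictors are constant on this graph. Tonic replaces a stored heavy edge only by a strictly heavier one, so its heavy set never changes once it is full.

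Consider a triangle in the last $b/2$ groups. When it closes, both of its spokes have left the waiting room. They belong to a population of at least $3b^2/2-k\ge b^2$ edges, from which at most $k$ are sampled uniformly. The triangle is thus found with probability at most $(k/b^2)^2$. The probability that any such triangle is found is at most $k^2/(2b^2)\le1/200$.

The other triangles contribute a nonnegative amount of mean $T/2$. By Markov's inequality, this amount reaches $0.9\,T$ with probability at most $5/9$. The success probability is therefore at most $5/9+1/200<2/3$. ∎
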